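# Exploiting Arbitrary Gaussian Correlation in Preference Bandits: Nearly Optimal Rates for Every Subset Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $n^{o(1)}$, the minimax sample complexity of finding an $\epsilon$-best item among $n$ from the winners of subsets of size at most $k$, when the utilities are jointly Gaussian with an *arbitrary unknown* covariance $\Sigma$. The rate is governed by one number, the *packing variance* $\mathcal V(\Sigma)$. With $H=\mathcal V(\Sigma)/\epsilon^2\gtrsim\log n$, it is
$$H+n+n\sqrt{H/k}\qquad\text{for every }3\le k\le n,$$
against $nH$ for $k=2$. Our algorithm is given a budget and no information about $\Sigma$. The term $H$ is necessary, up to a logarithm, near every covariance matrix, even if that matrix is known. For correlation matrices of any fixed rank $r\ge3$, the coefficient of $\epsilon^{-2}$ lies between $n^{1-4/(r-1)-o(1)}$ and $n^{1-2/(r-1)+o(1)}$. General low rank therefore gives polynomially faster learning, but no bound of the form $\mathrm{poly}(r,\log n)/\epsilon^2$.

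## 1 Introduction

We determine how many subsetwise comparisons are needed to find a near-best item when the random utilities are Gaussian and correlated in an unknown way. In each round the learner offers at most $k$ of $n$ items and sees only which one has the highest utility. It must return an item whose mean utility is within $\epsilon$ of the best.

In the standard models with independent utilities, about $n/\epsilon^2$ rounds are needed whatever the value of $k$ (Saha and Gopalan, 2019, 2020). Ghoshal and Saha (2022) asked whether correlation changes this. They gave a positive answer for *block rank* $r$, where the noise is identical within each of $r$ blocks and independent across blocks. There, $O(n^3\log(n/\delta)+r\epsilon^{-2}\log(r/\delta))$ plays suffice once $k\ge3$. Their guarantee tolerates deviations from block structure that vanish with $\epsilon$. For general low rank they exhibited an obstacle: the best item need not be the most frequent winner of a set.

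Three questions remained. What is the right measure of correlation? Can it be exploited when the correlations are unknown and have no block structure? How much do larger subsets help? We answer all three for Gaussian noise, that is, for the multinomial probit model. Our contributions are as follows.

(1) We introduce the packing variance $\mathcal V(\Sigma)$. With unit variances, it equals $2n$ for independent items and $2r$ for block rank $r\ge2$ (Sec. 2).

(2) For every covariance and every $k\ge3$, we give an algorithm that needs $n^{o(1)}(H+n+n\sqrt{H/k})$ plays, where $H=\mathcal V(\Sigma)/\epsilon^2$ (Thm. 2). This can be far smaller than the number of entries of $\Sigma$.

(3) We prove a matching minimax lower bound for all $k$ (Thm. 3). Triples improve polynomially on pairs, and larger subsets improve polynomially on triples.

(4) We show that $\mathcal V$ measures the difficulty of every correlation structure. Changing the variances of pairwise differences by at most one percent turns any $\Sigma$ into a covariance that requires $\Omega(H/\log k)$ plays for small $\epsilon$ (Thm. 4).

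(5) For the general rank-$r$ model, we show that the coefficient of $\epsilon^{-2}$ is $n^{1-\Theta(1/r)}$ (Thm. 5).

The results are theoretical. The $o(1)$ in the exponent decays slowly, and the algorithm is not meant to be practical.

**Related Works.** Best-item identification from noisy pairwise comparisons is well understood (Falahatgar et al., 2017). Alovisetti et al. (2026) study ranking from winner feedback under log-concave noise. For correlated probit models, Cherapanamjeri et al. (2025) show that triples identify the normalized parameters while pairs do not, and they give an estimator. We also read angles from triples, but cannot afford to estimate the whole covariance. Saad et al. (2023) adapt to an unknown covariance by comparing strongly correlated arms. Their learner observes the rewards themselves. Packing numbers also govern Lipschitz bandits (Kleinberg et al., 2008), where a known metric constrains the means. Our metric is unknown and the means are unconstrained. Detecting close substitutes by removing items from an offer is the basis of nest identification in nested logit models (Benson et al., 2016; Yu et al., 2026). Lemma 11 develops that idea for Gaussian utilities with no nests.

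## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard normal distribution function. The symbols $O,\Omega,\gtrsim,\asymp$ hide absolute constants unless a subscript says otherwise. A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$.

### 2.1 Correlated Gaussian Choice Models

Each round draws a fresh utility vector $X\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ may be singular. The winner of $S\subseteq[n]$ is $\arg\max_{i\in S}X_i$, with ties broken uniformly. Its law is $\Pr(\cdot\mid S)$.

**Geometry of the noise.** Write $X_i=\mu_i+\langle v_i,g\rangle$ with $g$ a standard Gaussian vector, and set
$$d(i,j)=\|v_i-v_j\|=\sqrt{\operatorname{Var}(X_i-X_j)},\qquad D=\max_{i,j}d(i,j).$$
Distances and angles between items refer to the points $v_i$. With $z_{ij}=(\mu_i-\mu_j)/d(i,j)$, we have $\Pr(i\mid\{i,j\})=\Phi(z_{ij})$. Nearby items are therefore cheap to compare.

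**Definition 1 (Packing variance).**
$$\mathcal V(\Sigma)=\max_{P\subseteq[n],\,|P|\ge2}\ |P|\cdot\min_{i\ne j\in P}d(i,j)^2 .$$

Clearly $2D^2\le\mathcal V\le nD^2$.

**Remark 1 (Why packings appear).** Among any $m$ items, repeatedly removing the closest pair gives about $m/4$ disjoint pairs with $d^2\le2\mathcal V/m$. A learner who knew these pairs could discard a quarter of the items, at loss $\epsilon$, with about $m+\mathcal V/\epsilon^2$ plays. The difficulty is to do this without knowing $d$.

## 3 Problem Setting

In each round the learner adaptively chooses a set of at most $k$ items and observes its winner. Both $\mu$ and $\Sigma$ are unknown.

### 3.1 Correctness and Sample Complexity

Item $i$ is *$\epsilon$-optimal* if $\mu_i\ge\max_j\mu_j-\epsilon$. An algorithm with budget $T$ makes at most $T$ plays and returns an item.

Let $T^*(n,k,H)$ be the least budget with which some algorithm returns an $\epsilon$-optimal item, with probability at least $0.9$, on every instance with $\mathcal V(\Sigma)\le H\epsilon^2$. Rescaling $X$ does not change the feedback, so $T^*$ does not depend on $\epsilon$. For the same reason, some prior bound on the noise is needed to turn a target $\epsilon$ into a budget. By Markov's inequality, our lower bounds also hold for the expected stopping time of $(\epsilon,0.05)$-PAC algorithms.

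## 4 General Covariance Choice Model

### 4.1 Algorithm: Sample Complexity Bound

**Main ideas:** We recursively split the items into separated groups, until duels inside a group become cheap. This takes three ingredients.

(1) *Triples measure angles.* For nearly equal means, the probability that $X_a$ lies between $X_x$ and $X_y$ is about $\angle xay/\pi$. Two anchor items then give relative coordinates inside a group. A distant item gives the scale of the group.

(2) *Degenerate triangles can be discarded.* Angles do not locate an item that lies on the segment between the anchors. Such an item either almost never beats both anchors, and is safe to discard, or departs from the segment enough, in noise or in mean, to be located.

(3) *Large subsets find many close pairs at once.* The absence of an item transfers its wins to a close neighbour. Items that rarely win are exposed by peeling off the frequent winners. On a thin spherical shell, few peeling steps are needed.

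For an integer $J\ge2$, set
$$h=n^{-1/J},\qquad w=h^{1/8},\qquad \rho_j=K^{-4^j}\ \ (0\le j\le J),\qquad L=\lceil c_0\log(n/\delta)\rceil,$$
where $K$ is defined by $\rho_J=w^{1/10}$. Here $c_0$, and $c_1$ below, are large absolute constants.

The subroutines Anchor, Locate, Calibrate and Group are specified in Lemmas 6–9. Given a tolerance $\eta$, Duel$(S,u)$ pairs up the items of $S$, plays each pair $L\lceil u^2/\eta^2\rceil$ times, and discards each loser. Items survive unless explicitly discarded.

> **Algorithm 1 (Packing-PB).** Input: $n,k,T,\delta,J$.
>
> 1. Set $S\leftarrow[n]$ and $B\leftarrow h^{c_1+1}T/(nL^2)$.
> 2. While $|S|>1$ and the budget lasts, run a *phase*:
>    - If $|S|<1/h$, pair up $S$, play each pair $\lceil LnB\rceil$ times, and discard the losers.
>    - Otherwise run Anchor$(S)$. If it returns a frame, make the root call of Prune with $\eta=2^i/\sqrt{nB}$ for $i=0,1,\dots$. Abort any run that reaches $hT$ plays. Apply only the discards of the first run that finishes.
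> 3. Output a surviving item.

> **Procedure Prune$(S,u,f,R)$.** Here $u$ bounds the diameter of $S$, and $f$ is a distant item within distance $R$ of every item of $S$.
>
> 1. If $u^2\le B\eta^2$ or $|S|<1/h$, run Duel$(S,u)$ and return.
> 2. Run Anchor$(S)$. Return if it discards items. Otherwise it gives a frame $(a,b,Y)$.
> 3. Run Locate. Return if it discards items. Otherwise it gives $Y'\subseteq Y$ and estimated relative distances $\hat\lambda_x,\hat\lambda'_x$ to $a,b$.
> 4. Consider $\{x\in Y':\hat\lambda_x\le\frac1{4K}\}$ and $\{x\in Y':\hat\lambda'_x\le\frac1{4K}\}$. If one of them, $S'$, has size at least $|Y'|/4$, call Prune$(S',u/K,f,R)$ and return. Otherwise leave both sets out of $Y'$.
> 5. Run Calibrate to get $u'$. If $u'\le u/K$, call Prune$(Y',u/K,f,R)$ and return. Otherwise set $u\leftarrow\min(u,u')$.
> 6. Run Group$(Y')$. Pool the singleton groups and run Duel on the pool with bound $u$. For every other group $G$, call Prune$(G,u/K,f_G,u)$. Here $f_G$ is the anchor estimated to be farther from an arbitrary member of $G$.
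>
> The *root call* for a frame $(a,b,Y)$ has $S=Y\cup\{a,b\}$ and $u=R=3$, so lengths are measured in units of this $d(a,b)$. It uses the given frame in Step 2, takes the opposite anchor as $f$ in Step 4, and skips Step 5.

**Theorem 2 (Correctness and Sample Complexity).** *For every $\gamma>0$ there are $J$ and $C_\gamma$ with the following property. Let $3\le k\le n$ and $\delta\in(0,1)$, and let $(\mu,\Sigma)$ be arbitrary. For any $\epsilon>0$, put $H=\mathcal V(\Sigma)/\epsilon^2$. If*
$$T\ \ge\ C_\gamma\, n^\gamma\log^2(2/\delta)\,\Big(H+n+n\min\big\{\sqrt{H/k},\ D^2/\epsilon^2\big\}\Big),$$
*then Algorithm 1 returns an $\epsilon$-optimal item with probability at least $1-\delta$.*

**Remark 2 (Adaptivity).** The algorithm receives neither $\epsilon$ nor $\mathcal V$. At constant confidence and for $T\ge n^{1+o(1)}$, its error is at most $n^{o(1)}\big(\sqrt{\mathcal V/T}+\frac nT\sqrt{\mathcal V/k}\big)$.

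*Proof sketch.* **Justifying correctness.** Each phase discards an $\Omega_J(w)$ fraction of the survivors and lowers the best surviving mean by at most $\eta$.

**Justifying the sample complexity.** A call at scale $\ell$ that produces $N$ groups is charged about $N\ell^2/\eta^2$ for precise measurements. Calls of similar scale and equal depth work on separated sets. Their groups therefore form a single packing, and their charges total about $\mathcal V/\eta^2$. Finding the groups costs about $1+\mathcal V/(k\ell^2)$ per item. We stop splitting when duels cost at most $B$ per item, so this search costs at most about $1+H/(kB)$ per item. The two costs balance at $B=\sqrt{H/k}$. The complete proof is in Appendix A. ∎

### 4.2 General Covariance: Lower Bounds

**Theorem 3 (Minimax rate).** *There are absolute constants $c,C>0$ such that, for all large $n$, all $H\ge C\log n$ and all $3\le k\le n$,*
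$$\frac{c}{\log^2n}\Big(H+n+n\sqrt{H/k}\Big)\ \le\ T^*(n,k,H)\ \le\ n^{o(1)}\Big(H+n+n\sqrt{H/k}\Big).$$
*The $o(1)$ is uniform in $k$ and $H$. In the same range of $H$, $T^*(n,2,H)=\Theta(nH)$.*

**Remark 3 (The value of larger subsets).** At $H=n$ the complexity is $n^2$ for pairs. For $k\ge3$ it is $n^{3/2+o(1)}/\sqrt k$, which keeps improving until $k=n$.

A worst-case bound could be driven by a few special covariances. The next result shows that the term $H$ is not.

**Theorem 4 (Performance limit near every covariance).** *For every $\Sigma$ with $\mathcal V(\Sigma)>0$ and every $\alpha\in(0,1]$, there is a covariance $\Sigma'$ whose distances satisfy $d^2\le d'^2\le(1+\alpha)d^2$ and for which the following holds. Let $k\ge2$ and $\epsilon^2\le\alpha\mathcal V(\Sigma)/(n\log k)$. Any algorithm that knows $\Sigma'$ and succeeds with probability $0.9$ for every $\mu$ has budget*
$$T=\Omega\!\left(\frac{\alpha\,\mathcal V(\Sigma)}{\epsilon^2\log k}\right).$$

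*Proof sketch of Thms. 3 and 4.* For Thm. 4, add a small independent noise around each point of an extremal packing, and hide the best item by shifting one of these noises. A winner carries $\log k$ bits, which must be shared among all possible shifts. The other two terms of Thm. 3 come from hiding one exceptional item among randomly duplicated ones. See Appendix B. ∎

## 5 General Low-Rank Choice Model

We return to the low-rank model of Ghoshal and Saha (2022), with standard Gaussian marginals and no block structure.

**Theorem 5.** *Fix $r\ge3$.*

*(a) For every $\gamma>0$, Algorithm 1 with a suitable $J=J(\gamma,r)$ returns an $\epsilon$-optimal item with probability $1-\delta$, for every correlation matrix of rank at most $r$ and every $k\ge3$, provided that*
$$T\ge C_{\gamma,r}\,n^\gamma\log^2(2/\delta)\left(\frac{n^{1-2/(r-1)}}{\epsilon^2}+n+\frac n{k\epsilon}\right).$$

*(b) For every $n\ge2$ there is a correlation matrix of rank at most $r$ on which, for all $k\ge2$ and all sufficiently small $\epsilon$, success with probability $0.9$ for every $\mu$ requires $T=\Omega\big(n^{1-4/(r-1)}/(\epsilon^2\log k)\big)$. This holds even if the matrix is known.*

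*Proof sketch.* The points $v_i$ lie on a sphere of dimension $r-1$. This bounds both $\mathcal V$ and the number of groups per call. For (b), we spread the points over the sphere and bound the Fisher information of a winner. See Appendix C. ∎

## 6 Conclusion and Future Work

For Gaussian utilities, packing variance determines the minimax cost of best-item identification, and it can be exploited without knowing the covariance.

**Future Works.** The factor $n^{o(1)}$ may be reducible to a polylogarithm. For block rank, Ghoshal and Saha lose only a logarithm in the $\epsilon^{-2}$ term, and they allow non-Gaussian noise. The exact exponent for rank $r$ is also open: Thm. 4 does not close the gap in Thm. 5, because its perturbation raises the rank.

# Supplementary Material

## A Proofs for Section 4.1

### A.1 Conventions and Subroutines

We take $n$ large in terms of $J$. Since $K$ is a fixed positive power of $n$, it exceeds every constant $O_J(1)$ and every fixed power of $\log n$ that appears below. For bounded $n$, use instead a knockout tournament with an evenly split budget. We write $O^*(\cdot)$ to hide a factor $h^{-O(1)}L^2$, whose exponent is independent of $J$ and $c_1$.

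We may assume that $\Sigma$ is nonsingular. Indeed, as $s\downarrow0$, the choice probabilities of $\Sigma+sI$ converge to those of $\Sigma$, including uniform tie-breaking. So do $\mathcal V$, $D$, and the success probability of any algorithm with a fixed budget.

The probability that $X_a$ lies between $X_x$ and $X_y$ is
$$q(a;x,y)=\Pr(a\mid\{a,x\})+\Pr(a\mid\{a,y\})-2\Pr(a\mid\{a,x,y\}).\tag{1}$$
It can thus be measured to accuracy $\xi$ with $O(L/\xi^2)$ plays.

We use Chernoff bounds, and we repeat trials of constant success probability up to $L$ times. Each such use fails with probability $e^{-\Omega(L)}$, and there are $(nL)^{O(1)}$ uses before the first failure. For large $c_0$, none fails with probability at least $1-\delta$. We work on this event.

A *frame* $(a,b,Y)$ consists of two anchors and a set $Y$ of at least $1/(10h)$ other items such that, for all $x\in Y$,
$$|z_{ab}|,|z_{ax}|,|z_{bx}|=O(h),\qquad \angle axb\ge\pi/3-O(h).$$
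Put $\ell=d(a,b)$, $\lambda_x=d(a,x)/\ell$ and $\lambda'_x=d(b,x)/\ell$. By the law of sines, $\lambda_x,\lambda'_x\le1.2$, so the frame has diameter at most $3\ell$.

Suppose that $u\ge\eta$ is a known upper bound on this diameter. Call $y\in Y$ *central* if $\lambda_y,\lambda'_y\ge1/(5K)$. A central item $y$ is a *witness* if
$$\min\{q(a;y,b),\,q(b;y,a)\}\ge h\eta/(K^2u).$$

**Lemma 6 (Anchor).** *Let $|S|\ge1/h$. With $O^*(|S|)$ plays one can either discard $\Omega(|S|)$ items, each worse than a retained item, or find a frame in $S$ with $|Y|\ge|S|/10$.*

**Lemma 7 (Locate).** *Given a frame, $O^*(|Y|+|Y|u/(k\eta)+u^2/\eta^2)$ plays suffice to do one of the following.*

*(i) Discard $\Omega(w|Y|)$ items of $Y$, all of mean at most $\max(\mu_a,\mu_b)+\eta$.*

*(ii) Find $Y'\subseteq Y$ with $|Y'|\ge|Y|/5$, and estimate $\lambda_x,\lambda'_x$ within $w$ for all $x\in Y'$. Each $x\in Y'$ has a known representative in $Y'$ with the same estimates, and every central representative is a witness.*

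**Lemma 8 (Calibrate).** *Suppose that we have a frame, a witness, and an item $f$ with $|z_{fx}|\le1$ and $R/\sigma\le d(f,x)\le R$ for all $x$ in the frame. Suppose that $u\le R/K$ and $\sigma=O_J(1)$. With $O^*(R^2/\eta^2)$ plays one can compute $u'$ such that*
$$3\ell\le u'\le O(\sigma\ell)+u/(2K).$$

**Lemma 9 (Group).** *Let $Y'$ consist of central items whose $\lambda_x$ are known within $w$. Let $N$ be the largest size of a $w\ell$-separated subset of $Y\cup\{a,b\}$. With $O^*(|Y'|(1+N/k))$ plays one can find disjoint groups that cover $\Omega_J(|Y'|)$ items of $Y'$, have diameter at most $\ell/K$, and are at mutual distance at least $w\ell$.*

We prove the theorem first and these lemmas in A.3 and A.4.

### A.2 Proof of Theorem 2

Consider one unaborted run of Prune, with $B\ge1$, in units where the root frame has $\ell=1$. In these units $D\ge1$ and $\mathcal V\ge2$. The bound $u$ falls by a factor of at least $K$ per level, and $B\eta^2\ge1/n$. The recursion therefore has depth $O_J(1)$.

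**Invariants.** Every non-root call at depth $j$ satisfies
$$\operatorname{diam}S\le u\le R/K,\qquad |z_{fx}|\le1,\qquad R/\sigma\le d(f,x)\le R\quad(x\in S),\tag{2}$$
with $\sigma=2^{O(j)}$. We check this by induction.

The set $S'$ in Step 4 has diameter at most $2(\frac1{4K}+w)\ell\le u/K$. At the root, its distance from the opposite anchor is at least $1/2$. If the call passes Step 4, at least half of $Y'$ remains. The remaining items are central and their representatives remain too, so a witness is available.

In Step 5, $u'$ bounds the diameter of the frame. If $u'>u/K$, Lemma 8 forces $u'=O(\sigma\ell)$. In Step 6, every item of $G$ is at distance between $\ell/3$ and $u$ from $f_G$, and the frame gives the bound on $z$. Thus $\sigma$ grows by a constant factor, which proves (2).

**Loss and progress.** Every discarded item has mean at most $\eta$ above that of a duel winner or an anchor of the same call. These items are not passed to any further call as candidates, and sibling calls have disjoint sets. So the run lowers the best surviving mean by at most $\eta$.

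Each call on at least two items either discards $\Omega(w|S|)$ of them, or passes $\Omega_J(|S|)$ of them to duels and to calls on sets of size at least two. By induction on the depth, the run discards an $\Omega_J(w)$ fraction of its input. Algorithm 1 therefore has $O_J(w^{-1}\log n)\le w^{-2}$ phases.

**Cost of a run.** Index the calls that reach Step 6 by $v$. Let $\ell_v$, $u_v$ and $N_v$ be their anchor distances, updated bounds and packing numbers from Lemma 9. We showed that $u_v=O_J(\ell_v)$, and Steps 1 and 5 give $u_v\ge\sqrt B\eta/K$. Hence
$$B\eta^2/K^3\le\ell_v^2\le9,\qquad N_v\le\frac{\mathcal V}{(w\ell_v)^2}\le\frac{\mathcal V}{hB\eta^2}.\tag{3}$$
We claim that
$$\sum_vN_v\ell_v^2=O_J(w^{-2}\,\mathcal V\log n).\tag{4}$$
Fix a depth and a dyadic range $\ell_v\in[s,2s)$. Two calls in this class lie in different groups of some common ancestor $v_0$, and $\ell_{v_0}\ge s$. Their sets are thus at least $ws$ apart. The union of the packings of all calls in the class is then $ws$-separated, so $\sum N_v\le\mathcal V/(ws)^2$ over the class. By (3) there are $O_J(\log n)$ classes, and (4) follows.

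Steps 1–5 of a call cost $O^*(B|S|+|S|/(k\eta)+R^2/\eta^2)$, since $u\le R\le3$. Step 6 produces at most $N_v$ groups and costs $O^*(|S|(1+N_v/k)+N_vu_v^2/\eta^2)$.

The sizes $|S|$ sum to $O_J(n)$. Each group of $v$ starts a chain of $O_J(1)$ calls with $R=u_v$, and the root starts one with $R=3$. So the values $R^2$ sum to $O_J(1+\sum_vN_v\ell_v^2)$. By (4), the whole run costs
$$O^*\Big(nB+\frac{\mathcal V}{\eta^2}+\frac n{k\eta}+\frac nk\max_vN_v\Big).\tag{5}$$

**Choice of tolerance.** Put $\eta_*=w^2\epsilon$ and $H_*=\mathcal V/\eta_*^2=H/w^4$. For $J>(c_1+2)/\gamma$ and large $C_\gamma$, the hypothesis on $T$ gives
$$B\ge1,\qquad nB\ge H_*,\qquad B\ge\min\{\sqrt{H_*/k},\ 36D^2/\eta_*^2\}.$$
These conditions do not depend on the unit of length.

In root units, $\eta_*^2\ge2/(nB)$, so the sequence of tolerances contains some $\eta\in(\eta_*/2,\eta_*]$. We claim that this run costs $O^*(nB)$. If $B\ge36D^2/\eta_*^2$, the root returns in Step 1. Otherwise $B\ge\sqrt{H_*/k}$, and the claim follows from (3), (5) and $1/\eta\le2\sqrt{H_*}$.

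For a large absolute $c_1$, this cost is below $hT=h^{-c_1}L^2nB$. The accepted run thus has $\eta\le\eta_*$. Phases with $|S|<1/h$ lose at most $D/\sqrt{nB}\le\eta_*$, and discards by Anchor lose nothing. The total loss is at most $w^{-2}\eta_*=\epsilon$.

Finally, a run with $\eta\ge3/\sqrt B$ finishes in Step 1, so a phase makes $O(\log n)$ runs. The total number of plays is $O(w^{-2}hT\log n)\le T$. ∎

### A.3 Technical Lemmas for Thm. 2: Measuring with Triples

Let $\tilde\angle xay$ be the angle between the random variables $X_x-X_a$ and $X_y-X_a$ in $L^2$. Unlike $\angle xay$, it takes the means into account.

**Lemma 10.** *(a) $|\pi q(a;x,y)-\angle xay|\le2(|z_{ax}|+|z_{ay}|)$.*

*(b) If $|z_{ax}|,|z_{ay}|\le1$, then $q(a;x,y)\asymp\tilde\angle xay$.*

*Proof.* Normalize the two differences to $z+\langle e,g\rangle$ and $z'+\langle e',g\rangle$, where $e,e'$ are unit vectors at angle $\alpha$. Then $q$ is the probability that their signs differ. Changing one mean by $s$ changes $q$ by at most $|s|/\sqrt{2\pi}$.

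The derivative of a standard bivariate normal orthant probability in the correlation equals the density at the corner (Plackett, 1954). For $z=z'$ this gives
$$q=\frac1\pi\int_0^\alpha e^{-z^2/(1+\cos\varphi)}\,d\varphi .$$
Taking $z=0$ proves (a).

For $|z|\le1$ the integral is $\asymp\alpha$. Hence $c\alpha-|z-z'|\le q\le\alpha+|z-z'|$. Also $q\ge|\Phi(z)-\Phi(z')|\gtrsim|z-z'|$. Together these give $q\asymp\alpha+|z-z'|$. This is comparable to the angle between $(e,z)$ and $(e',z')$, because radial projection of $\{\|e\|=1,|z|\le1\}$ to the unit sphere is bi-Lipschitz. ∎

**Proof of Lemma 6.** Repeat the following two tests until one succeeds, measuring all probabilities to accuracy $h$.

First, draw a random maximum matching of $S$. If a $1/60$ fraction of its pairs have an estimated duel probability farther than $h$ from $1/2$, discard the losers of those pairs. Each is worse than its partner.

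Second, draw a random pair $a,b$. Put $x$ in $Y$ if all three estimated duel probabilities in $\{a,b,x\}$ are within $3h$ of $1/2$, and the estimate of $\Pr(x\mid\{a,b,x\})$ is at most $1/3+h$. The test succeeds if $|Y|\ge|S|/10$. By (1) and Lemma 10(a), it then gives a frame.

If a $1/30$ fraction of all pairs have duel probability farther than $2h$ from $1/2$, the first test succeeds with probability at least $1/60$. Otherwise, note that every triple has a member with win probability at most $1/3$. A random $(a,b,x)$ then passes with probability at least $1/3-3/30$, so the second test succeeds with probability at least $1/10$. ∎

**Proof of Lemma 7.** Measure $\alpha_x=\angle xab$ and $\beta_x=\angle xba$ within $O(h)$ by Lemma 10(a). Call $x$ *flat* if the estimated sum is below $w^4=\sqrt h$.

For a non-flat item, $w^4/2\le\alpha_x+\beta_x\le2\pi/3+O(h)$. The law of sines, $\lambda_x=\sin\beta_x/\sin(\alpha_x+\beta_x)$, gives $\lambda_x$ within $O(w^4)$, and likewise $\lambda'_x$. If $x$ is central, both angles are $\gtrsim w^4/K$, so $x$ is a witness. If half of $Y$ is non-flat, we obtain (ii), with each item its own representative.

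Otherwise we work with the flat items. Let $t_y\in(0,1)$ be the relative position of the projection of $v_y$ on the segment from $v_a$ to $v_b$. Then $\lambda_y=t_y+O(w^4)$ and $\lambda'_y=1-t_y+O(w^4)$.

*Step 1: flat triangles.* Put $U=(X_b-X_a)/\ell$ and write $(X_y-X_a)/\ell=t_yU+V_y$. The family $(V_y)$ is Gaussian and independent of $U$. Let $m_y=\min(t_y,1-t_y)$.

The standard deviation of $V_y$ is $t_y\tan\alpha_y=(1-t_y)\tan\beta_y$. Its mean is $O(ht_y)$ by the frame conditions at $a$, and $O(h(1-t_y))$ by those at $b$. Thus $\|V_y\|_2=O(w^4m_y)$.

Item $a$ is in the middle of the triple exactly when $U$ lies between $0$ and $-V_y/t_y$. Item $b$ is in the middle exactly when $U$ lies between $0$ and $V_y/(1-t_y)$. The density of $U$ at $s$ is $(1+O(h+|s|))/\sqrt{2\pi}$, and $\mathbb E|V_y|\asymp\|V_y\|_2$. Therefore
$$q(a;y,b)=\frac{(1+O(w^4))\,\mathbb E|V_y|}{\sqrt{2\pi}\,t_y},\qquad q(b;y,a)=\frac{(1+O(w^4))\,\mathbb E|V_y|}{\sqrt{2\pi}\,(1-t_y)}.\tag{6}$$
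Let $\theta_y$ be the sum of these two probabilities. Then $\theta_y\asymp\|V_y\|_2/m_y$ and $q(b;y,a)/\theta_y=t_y+O(w^4)$.

Item $y$ can beat both anchors only if $|U|\le|V_y|/m_y$. For any set $F$ of flat items, independence and the Gaussian maximal inequality give
$$\Pr(\text{some }y\in F\text{ beats both anchors})\le\mathbb E\max_{y\in F}\frac{|V_y|}{m_y}=O(\sqrt{\log n})\max_{y\in F}\theta_y.\tag{7}$$

*Step 2: sorting.* Suppose $t_y\ge t_x+w^2$. Then $\angle axy=\pi-O(w^2)$ and $|z_{xy}|=O(h/w^2)$. So $q(x;a,y)=1-o(1)$, and hence $q(y;a,x)=o(1)$. Testing whether $q(x;a,y)>1/2$ is thus an imprecise comparison in the sense of Ajtai et al. (2009): it is correct whenever the positions differ by at least $w^2$.

Run mergesort with this test. An item output during a merge has just been compared with the head of the other list, so each merge increases the largest inversion by at most $w^2$. In the final order, $t_x\le t_y+\kappa$ whenever $x$ precedes $y$, where $\kappa=w^2\lceil\log_2n\rceil$. Cut this order into $Q=\lceil20/w\rceil$ consecutive buckets of equal size, leaving out fewer than $Q=o(|Y|)$ items.

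*Step 3: discarding a bucket or locating one of its items.* Split each bucket into batches of at most $k-2$ items, with $O(Q+|Y|/k)$ batches in all. Play each batch together with $a,b$ for $\lceil Lu/\eta\rceil$ rounds. Call the batch *quiet* if its items win fewer than $L/4$ times.

An item of mean above $\max(\mu_a,\mu_b)+\eta$ beats both anchors with probability at least $2\Phi(\eta/u)-1\ge\eta/(2u)$. Its batch is therefore not quiet. If all batches of some bucket are quiet, discard that bucket. This gives (i).

Otherwise choose a non-quiet batch in each bucket. By (7), its items with $\theta_y<h\eta/u$ win $o(L)$ times in expectation, hence fewer than $L/4$ times. So one of the first $\lceil L/4\rceil$ winners from the batch has $\theta_y\ge h\eta/u$. Measure both probabilities in (6) for these winners to accuracy $h^2\eta/u$. Let the winner with the largest estimated $\theta_y$ represent the bucket. It has $\theta_y\ge h\eta/(2u)$. By (6), we know its position within $O(w^4)$, and it is a witness if it is central.

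*Step 4: interpolation.* Let $\hat t_j$ be the estimated position of the $j$th representative. For $1<j<Q$, all positions in bucket $j$ lie in $[\hat t_{j-1}-2\kappa,\hat t_{j+1}+2\kappa]$. The lengths of these intervals sum to at most $2+o(1)$, so at least $Q/2$ of them have length at most $w/2$. Let $Y'$ be the union of those buckets. Take the midpoint of the interval as $\hat\lambda_x$, and put $\hat\lambda'_x=1-\hat\lambda_x$. This gives (ii).

The angle measurements and sorting cost $O^*(|Y|)$. Step 3 costs $O^*(|Y|u/(k\eta)+u^2/\eta^2)$. ∎

**Proof of Lemma 8.** Let $y$ be the witness. Exchanging the anchors if necessary, assume $\hat\lambda_y\ge\hat\lambda'_y$, so that $d(a,y)\asymp\ell$. For $x\in\{b,y\}$, put
$$\vartheta_x=\min\{q(a;f,x),\,q(x;f,a)\}.$$
All three sides of the triangle $f,a,x$ have $|z|\le1$, so their $L^2$ lengths are within a factor $\sqrt2$ of their $d$-lengths. The side $ax$ is much shorter than the other two, because $\ell\le R/K$.

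By the law of sines in $L^2$, the angles at $a$ and $x$ have comparable sines. The smaller of them is acute, as is the angle at $f$. Lemma 10(b) and the law of sines now give
$$\vartheta_x\asymp\sin\tilde\angle fax,\qquad \frac{q(f;a,x)}{\vartheta_x}\asymp\frac{\ell}{d(f,a)}.\tag{8}$$

The angle $\tilde\angle yab$ is $\gtrsim h\eta/(K^2u)$, since $y$ is a witness, and it is at most $2\pi/3+O(h)$. Angles between lines obey the triangle inequality. So one of the two choices of $x$ has $\vartheta_x\gtrsim h\eta/(K^2u)$.

Measure all these probabilities to accuracy $\xi=h^2\eta/R$. Choose the $x$ with the larger estimate $\hat\vartheta_x$, and set
$$u'=CR\,\frac{\hat q(f;a,x)+\xi}{\hat\vartheta_x}.$$
We have $\hat\vartheta_x\asymp\vartheta_x$ and $R\xi/\vartheta_x=O(hK^2u)=o(u/K)$. For a large absolute $C$, both bounds follow from (8). ∎

### A.4 Technical Lemmas for Thm. 2: Grouping with Large Subsets

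A *shell* is a set of central items whose values $\lambda_x$ differ by at most $5w$. On a shell we use the angular metric $\omega(x,y)=\angle xay$. By Lemma 10(a), $O(L/h^2)$ plays give an estimate $\hat\omega$ within $w$. By the law of cosines,
$$\frac{\omega(x,y)}{8K}\le\frac{d(x,y)}\ell\le1.2\,\omega(x,y)+5w.\tag{9}$$

**Lemma 11 (Finding all close pairs).** *Let $\rho_J\le\rho\le\rho_0$. Let $P,P'$ be disjoint subsets of a shell, each $\rho$-separated in $\omega$ and of size at most $s$. With $h^{-O(1)}L(s+s^2/k)$ plays one can produce a list of pairs, with their estimates $\hat\omega$, that contains every pair in $P\times P'$ at angle at most $\rho^3$.*

*Proof.* Cut both sets into blocks of size at most $\lfloor k/2\rfloor$, and treat each pair of blocks separately. It then suffices to handle $A=P\cup P'$ with $|A|\le k$ in $h^{-O(1)}L|A|$ plays.

Call two items *twins* if their angle is at most $\rho^3$. Each item has at most one other item at angle below $\rho/2$, and in particular at most one twin.

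Let $e_x=(v_x-v_a)/d(a,x)$, $G_x=\langle e_x,g\rangle$ and $\tau=\rho^7$. Outside an event of probability $n^{-10}$, all $x,y\in A$ satisfy $|G_x|\le\log n$ and $|G_x-G_y|\le\omega(x,y)\log n$. In that case, fixing any one value $\lambda$ among the $\lambda_x$,
$$\frac{X_x-X_a}{\lambda\ell}=\frac{\lambda_x}{\lambda}(G_x+z_{xa})=G_x+O(Kw\log n)=G_x+o(\tau).\tag{10}$$

*A margin inequality.* Suppose that $x$ is at angle at least $\varphi$ from every item of a set $F$. Put $\Delta=G_x-\max_{y\in F}G_y$, with $\Delta=\infty$ if $F$ is empty. For $0<t\le\varphi^2/\log^2n$,
$$\Pr(\Delta>-t)\le(1+o(1))\Pr(\Delta>t)+n^{-10}.\tag{11}$$
Indeed, $1-\cos\varphi\ge\varphi^2/5$, so translating $g$ by $(10t/\varphi^2)e_x$ raises $\Delta$ by at least $2t$. On $\{|G_x|\le\log n\}$, this translation changes the Gaussian density by a factor $1+O(1/\log n)$.

*The procedure.* Repeat the following step until $A$ is empty. Let $m$ be the current size of $A$, let $W$ be a uniformly random subset of $A$, and let $p_x$ be the probability that $x$ wins $W$.

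1. Play $O(mL)$ independent copies of $W$. This estimates each $p_x$ within $0.1\max\{p_x,\frac1{100m}\}$. For $p_x\ge\frac1{60m}$, it also estimates every $\Pr(y\notin W\mid x\text{ wins})$ within $0.05$.
2. List $\{x,y\}$ if $\hat p_x\ge\frac1{50m}$ and $y$ was absent in at least $60\%$ of the wins of $x$. Measure $\hat\omega$ for these pairs.
3. Call $x$ *heavy* if $\hat p_x\ge\frac1{8m}$. Remove from $A$ every heavy item, and every item listed with a heavy item at $\hat\omega\le2\rho^3$.

*The lists are short.* If $Z$ is centered and subgaussian with variance proxy $s^2$, Jensen's inequality gives, for any event $E$,
$$\mathbb E[Z\mid E]\le s\sqrt{2\log(1/\Pr(E))}.\tag{12}$$
Suppose that $j$ items are each absent with probability at least $0.55$ given that $x$ wins. Applying (12) to the sum of their $\pm1$ absence indicators gives $0.1j\le\sqrt{2j\log(60m)}$. So $j=O(\log n)$, and a step costs $h^{-O(1)}Lm$ plays.

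*A heavy item is listed with its twin.* Let $x,y\in A$ be twins, with $x$ heavy, so that $p_x\ge\frac1{9m}$. Take $F=W\setminus\{x,y\}$, $\varphi=\rho/2$ and $t=2\rho^3\log n$. Let $\psi=\Pr(\Delta>t)$, averaged over $F$.

Outside the exceptional event, (10) shows that both twins beat all of $F$ when $\Delta>t$, and that neither does when $\Delta\le-t$. By (11), each of the following events has probability $(1+o(1))\psi/4+O(n^{-10})$:

- $x$ wins and $y$ is absent;
- $y$ wins and $x$ is absent;
- both are present and one of them wins.

It follows that $\psi\gtrsim1/m$ and $p_y\ge\frac1{19m}$. One twin receives at most half of the third event. Given that this twin wins, the other is absent with probability at least $2/3-o(1)$. The pair is therefore listed, and both twins are removed.

If an item is removed as the companion of a heavy item, that heavy item is its only possible twin. So every pair of twins is listed by the time either member is removed.

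*There are few steps.* Consider the potential
$$\Psi(A)=\mathbb E\max\big(\{-2\log n\}\cup\{G_x:x\in W\}\big)\in[-2\log n,\ \log n].$$
The set $W$ is nonempty with probability at least $1/2$, and the items that are not heavy have total win probability at most $1/7$. So the heavy items have total win probability at least $1/3$.

For heavy $x$, let $W_x$ be $W$ without $x$ and its twin, and define
$$E_x=\Big\{x\in W,\ \ G_x\ge-\log n,\ \ G_x>\max_{y\in W_x}G_y+\tau\Big\}.$$
By (10), and by (11) with $\varphi=\rho^3$ and $t=\tau$, we have $\Pr(E_x)\ge p_x/2$. Two of these events can occur together only for twins, so their union has probability at least $1/12$. On this union, deleting the removed items from $W$ lowers the maximum by at least $\tau$.

What remains of $W$ is a uniform subset of the new $A$. Each step thus lowers $\Psi$ by at least $\tau/12$, and there are $O(\tau^{-1}\log n)\le1/h$ steps. ∎

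**Proof of Lemma 9.** Bin the estimates $\hat\lambda_x$ into intervals of length $3w$. Keep the even or the odd bins, whichever hold more items. These bins are shells at mutual distance at least $w\ell$. We treat each shell separately.

Let $M=\lceil1/h\rceil$. At stage $j$ we hold disjoint *packs*, each of size $M^j$ and $\rho_j$-separated in $\omega$. At stage $0$ the packs are the singletons. By (9), $M^j\le N$. To *compare* two packs means to apply Lemma 11 with $\rho=\rho_j$.

Put $t=\rho_{j+1}=\rho_j^4$. Randomly order the packs and cut them into *teams* of $4M$ packs. Ignore an incomplete last team, unless it is the only team. Run the following tests, repeating with a new order until one succeeds.

1. Let $Z$ be the union of the first team. Compare every pack with every other pack in the first team. An item is *covered* if it lies in $Z$ or is listed with an item of $Z$ at $\hat\omega\le4t$. If at least $1/6$ of the items in packs are covered, stop.
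2. Otherwise compare all packs within each team. An item is *lonely* if it is listed with no teammate at $\hat\omega\le2t$. If at least half of the items in teams are lonely, cut the lonely items of each team into packs of size $M^{j+1}$, and go to stage $j+1$.

The new packs are $t$-separated by Lemma 11. Rounding loses at most a quarter of each team, so they hold at least $1/8$ of the items of stage $j$. Test 1 always succeeds when there are at most $4M$ packs. Since $M^J\ge n$, we stop by stage $J-1$.

Suppose that there are more than $4M$ packs. Let $p$ be the probability that a random item has no neighbour within angle $3t$ in $4M-1$ random other packs. If $p\ge2/3$, the condition of Test 2 holds with probability at least $1/3$. Otherwise the expected covered fraction is at least $1/3$, and Test 1 succeeds with probability at least $1/6$. So $L$ attempts suffice.

An attempt makes $O(M)$ comparisons per pack. By Lemma 11, the total cost is $O^*(|Y'|(1+N/k))$.

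When we stop, assign each covered item to a *center* in $Z$ that covers it, with centers assigned to themselves. Each item is within angle $5t$ of its center. Join two centers if they were listed at $\hat\omega\le12t$. Adjacent centers are within angle $13t$. Nonadjacent centers are at angle at least $11t$, so their items are at angle at least $t$.

We finish by ball growing (Awerbuch, 1985). Weight each center by its number of items. Grow a graph ball around any center until the next layer fails to double its weight. The items of the ball form a group. Delete the ball and that layer, and repeat. The groups contain at least half of the covered items, and every ball has radius at most $\log_2n$.

Each group has angular diameter $O(t\log n)\le K^{-3}$, and different groups are at angle at least $t\ge\rho_J$. The lemma follows from (9). ∎

## B Proofs for Section 4.2

We use two tools, proved in B.3. The first is a $\chi^2$ version of the usual change of measure (cf. Kaufmann et al., 2016). The second is a finite-shift version of the Fisher information bound of Barnes et al. (2019).

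**Lemma 12.** *Let $\nu_0,\dots,\nu_m$ be instances, with $m\ge2$, such that $\nu_1,\dots,\nu_m$ have disjoint sets of $\epsilon$-optimal items. Suppose that $\sum_{p=1}^m\chi^2(\nu_p(\cdot\mid S)\,\|\,\nu_0(\cdot\mid S))\le\iota$ for every playable $S$. An algorithm that succeeds with probability $0.9$ on each of $\nu_1,\dots,\nu_m$ has $T=\Omega(m/\iota)$.*

**Lemma 13.** *Let an event be determined by independent standard normals $\xi_1,\dots,\xi_m$ and by other randomness independent of them. Let $\pi_0$ be its probability, and $\pi_p$ its probability when $\xi_p$ is shifted by $\tau$. If $k\ge2$, $s=2+2\log k$ and $\tau^2\log k\le16$, then*
$$\sum_p(\pi_p-\pi_0)^2=O(\tau^2\log k)\,\pi_0^{2-2/s}.$$

### B.1 Proof of Theorem 4

Let $P$ be a $\rho$-separated set with $|P|\rho^2=\mathcal V(\Sigma)$. For $p\in P$, put $\beta_p(i)=\max\{0,\rho/2-d(i,p)\}$. These functions are $1$-Lipschitz and have disjoint supports. If $\beta_p(i),\beta_{p'}(j)>0$ with $p\ne p'$, then $\beta_p(i)+\beta_{p'}(j)\le d(i,j)$. Hence $\sum_p(\beta_p(i)-\beta_p(j))^2\le d(i,j)^2$ for all $i,j$.

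With new independent standard normals $\xi_p$, let $\nu_0$ be the instance
$$X_i=\langle v_i,g\rangle+\sqrt\alpha\sum_{p\in P}\beta_p(i)\,\xi_p .$$
Its covariance $\Sigma'$ has the required distances.

Let $\nu_p$ shift $\xi_p$ by $\tau=4\epsilon/(\sqrt\alpha\rho)$. Then item $p$ has mean $2\epsilon$, and items outside the support of $\beta_p$ have mean $0$. The optimal sets are thus disjoint.

Since $\rho^2\ge\mathcal V/n$, we have $\tau^2\log k\le16$. Apply Lemma 13 to each possible winner of $S$. As $\sum_y\nu_0(y\mid S)^{1-2/s}\le k^{2/s}\le e$, we may take $\iota=O(\tau^2\log k)$. Lemma 12 gives $T=\Omega(|P|/(\tau^2\log k))$, as claimed. ∎

### B.2 Proof of Theorem 3

The upper bound for $k\ge3$ is Thm. 2. For the lower bound, we use the following *random-type instance*. Each item $i$ gets an independent uniform type $j(i)\in[m]$, fixed for the whole run, and $X_i=\rho g_{j(i)}$. Here $g_0,g_1,\dots,g_m$ are independent standard normals, redrawn each round.

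**(i) $T^*=\Omega(n/\log n)$.** Take $\rho=2\epsilon$ and $m=\lfloor H/8\rfloor-1$. In alternative $i$, replace $X_i$ by the constant $2\epsilon$. Then $i$ is the only $\epsilon$-optimal item, and $\mathcal V\le2(m+1)\rho^2\le H\epsilon^2$.

Suppose $T\le cn/\log n$. Fix the algorithm's randomness, the Gaussians and the tie-breaking orders. Since $H\ge C\log n$ and $\Phi(1)<0.85$, with probability $1-o(1)$ every round has $g_j\le1$ for at most $90\%$ of the types. Assume this.

Run the algorithm on the random-type instance, and call a round *low* if the winning utility is at most $2\epsilon$. There are at most $(2n)^T$ possible records of winners and low rounds. Each record determines the sets played. It also confines the type of each item played in a low round to a fixed set of probability at most $0.9$. So the probability that $n/2$ or more items are played in low rounds is at most $(2n)^T0.9^{n/2}=o(1)$.

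With probability at least $1/2-o(1)$, a uniformly random item $i$ therefore never wins, is in no low round, and is not the output. The run under alternative $i$ is then identical, and it errs.

**(ii) $T^*=\Omega(n\sqrt{H/k}/\log n)$ if $H\ge Ck\log^2n$.** Take $m=\lceil\sqrt{Hk}\rceil$ and $\rho^2=H\epsilon^2/(2m+2)$. Let $\mathbb P$ be the law of the run on the random-type instance. Let $\mathbb Q_i$ and $\mathbb Q_i^+$ be its laws when $X_i$ is replaced by $\rho g_0$ and by $2\epsilon+\rho g_0$. All these instances have $\mathcal V\le H\epsilon^2$.

Suppose $b:=T/n\le c\sqrt{H/k}/\log n$. Let $F_i$ be the event that $i$ is played at most $10kb$ times, wins at most $10b$ times, and is not the output. By averaging, some $i$ has $\mathbb P(F_i)\ge0.7$. Stop the run just before the play limit is exceeded, or just after the win limit is exceeded.

Consider a play of $i$ together with items of $t\ge1$ distinct types. If $j(i)$ is not among these types, the winner has the same law under $\mathbb P$ and $\mathbb Q_i$. If it is, the laws differ by at most $2/(t+1)$ in total variation, since the winners agree unless $g_0$ or $g_{j(i)}$ is the largest. Under $\mathbb Q_i$, the type $j(i)$ is independent of the run and the other types, so the second case has probability $t/m$. Coupling round by round gives
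$$\mathbb Q_i(F_i)\ge0.7-20kb/m\ge0.6.$$

Now condition on the types. Under $\mathbb Q_i$, item $i$ wins such a play with probability $\pi_0=1/(t+1)\in[1/k,1/2]$. Given that it loses, the winner has the same law under $\mathbb Q_i$ and $\mathbb Q_i^+$, by symmetry among the types.

Put $\tau=2\epsilon/\rho$, so that $\tau^2=O(\sqrt{k/H})$. By Lemma 13, the shift changes $\pi_0$ by a relative amount $O(\tau\sqrt{\log k})$. The KL divergence of this play is thus $O(\pi_0\tau^2\log k)$. The values $\pi_0$ sum, in expectation, to at most $10b+1$. The total divergence is $O((b+1)\sqrt{k/H}\log k)$, which is below $0.01$ for small $c$ and large $C$. By Pinsker's inequality, $\mathbb Q_i^+(F_i)\ge1/2$, and the algorithm errs on $F_i$.

**(iii) $T^*=\Omega(H/\log n)$ if $H\ge2n\log k$.** Apply Thm. 4 with $\alpha=1$ to any $\Sigma$ with $\mathcal V(\Sigma)=H\epsilon^2/2$.

When the condition in (ii) or (iii) fails, the corresponding term is $O(n\log n)$ and is covered by (i). This proves the lower bound.

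**Pairs.** In $\nu_0$, let all utilities be $0$. In $\nu_i$, replace $X_i$ by $\mathcal N(2\epsilon,H\epsilon^2/2)$. A duel is affected by only two alternatives, and each changes its outcome probability from $1/2$ by $O(H^{-1/2})$. Lemma 12 gives $T^*(n,2,H)=\Omega(nH)$. A pairwise barrier of this kind was observed by Ghoshal and Saha (2022).

For the upper bound, run a knockout tournament (Falahatgar et al., 2017) whose level $j\ge1$ has tolerance $0.9^j\epsilon/9$ and failure probability $2^{-j}/10$ per duel. Only the duel of the current best item matters at each level. Since $D^2\le H\epsilon^2/2$, the cost is $O(nH)$. ∎

### B.3 Technical Lemmas for Thms. 3 and 4

**Proof of Lemma 12.** Let $I_p$ be the sum of the divergences $\chi^2(\nu_p\|\nu_0)$ over the sets played. Let $F_p$ be the event that $I_p\le0.01$ and the output is not $\epsilon$-optimal for $\nu_p$. If $T\le m/(1000\iota)$, then Markov's inequality and disjointness give some $p$ with $\nu_0(F_p)\ge1-0.1-1/m\ge0.4$.

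Stop the run just before $I_p$ would exceed $0.01$. Each play multiplies the conditional second moment of the likelihood ratio by $1+\chi^2\le e^{\chi^2}$. The stopped ratio thus has second moment at most $e^{0.01}$, and the stopped laws are within $0.06$ in total variation. Hence $\nu_p(F_p)>0.1$, a contradiction. ∎

**Proof of Lemma 13.** For a unit vector $c$, put $F_\tau=\sum_pc_p(e^{\tau\xi_p-\tau^2/2}-1)$. The Ornstein–Uhlenbeck operator with correlation $(s-1)^{-1/2}$ maps $F_{\tau\sqrt{s-1}}$ to $F_\tau$. It is a contraction from $L^2$ to $L^s$ (Nelson, 1973). Therefore
$$\|F_\tau\|_s^2\le e^{(s-1)\tau^2}-1=O(\tau^2\log k).$$
If $E$ is the event, Hölder's inequality gives $\sum_pc_p(\pi_p-\pi_0)=\mathbb E[F_\tau\mathbf 1_E]\le\pi_0^{1-1/s}\|F_\tau\|_s$. Now maximize over $c$. ∎

## C Proof of Theorem 5

**(a)** The $v_i$ are unit vectors in $\mathbb R^r$, so $D\le2$. For $\rho\le2$, comparing volumes in a spherical shell shows that a $\rho$-separated set of them has size at most $2r(1+2/\rho)^{r-1}\le(16/\rho)^{r-1}$. Hence $\mathcal V=O(n^{1-2/(r-1)})$.

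Follow A.2 for the run with $\eta\in(\eta_*/2,\eta_*]$. The frame of call $v$ lies in a ball of radius $1.2\ell_v$, so $N_v\le(4/w)^r\le h^{-r}$. This bound survives the perturbation $\Sigma+sI$ for small $s$, because (3) bounds $\ell_v$ from below, in the original units, independently of $s$.

For $J>(c_1+r+2)/\gamma$, the hypothesis on $T$ gives $B\ge\max\{h^{-r},\,H_*/n,\,D/(k\eta_*)\}$. In root units $D\ge1$, so (5) is again $O^*(nB)$. The rest of A.2 is unchanged.

**(b)** Put $\rho=n^{-1/(r-1)}$. By volume, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^{r-1}$ has at least $n$ points. Lift $n$ of them to the upper hemisphere to obtain $\rho$-separated unit vectors $v_i\in\mathbb R^r$. Let $\nu_0$ have zero means, and let $\nu_i$ raise $\mu_i$ to $2\epsilon$.

Fix $S$, and write $p_j(\mu)=\Pr(j\mid S)$ for $j\in S$. Then $p_j(0)>0$. Also, $p_j$ is the Gaussian measure of a polyhedron with pairwise nonparallel constraints, so it is differentiable in $\mu$. All derivatives below are taken at $0$.

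We have $\partial_ip_j\le0$ for $i\ne j$, and $\sum_i\partial_ip_j=0$. Therefore $\sum_i(\partial_ip_j)^2\le2(\partial_jp_j)^2$.

Translating $g$ by $(2t/\rho^2)v_j$ raises every difference $X_j-X_i$ with $i\neq j$ by at least $t$. Differentiating at $t=0$ and using (12),
$$\partial_jp_j\le\frac2{\rho^2}\,\mathbb E\big[\langle v_j,g\rangle\mathbf 1\{j\text{ wins}\}\big]\le\frac{2p_j}{\rho^2}\sqrt{2\log(1/p_j)}.$$
It follows that
$$\sum_{i,j}\frac{(\partial_ip_j)^2}{p_j}\le\frac{16}{\rho^4}\sum_jp_j\log\frac1{p_j}\le\frac{16\log k}{\rho^4}.$$
There are finitely many sets $S$. So for all sufficiently small $\epsilon$, Lemma 12 applies with $\iota=O(\epsilon^2\rho^{-4}\log k)$. It gives $T=\Omega(n\rho^4/(\epsilon^2\log k))$. ∎
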